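\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{coro}{\sc Corollary}[section]
\newtheorem{lemma}{\sc Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\B}{\mathscr B}
\newcommand{\X}{\mathscr X}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf A Short Proof of Consistency for Nonlinear Fr\'echet Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Chen (2024) introduced a nonlinear Fr\'echet regression whose main theorem is the consistency of a profile estimator. We give a short proof of this theorem that uses only the scalar strong law of large numbers. The proof discretizes the observations instead of the parameters, so it works in any separable metric space, bounded or not. We also prove the representation theorem and a corrected form of the convergence rates. The original regularity conditions appear in a supplement that was not available to us, so we state explicit conditions of the kind described in the original text. Three examples show that the side conditions in our statements cannot be omitted.
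\end{abstract}

\noindent{\it Keywords:} Metric space, Fr\'echet regression, profile estimation, consistency.

\section{Introduction}

\subsection{Related issues and our goals}

Distributions, covariance matrices and networks are often compared through a distance alone. The mean of such an object can be defined by minimizing an expected squared distance \citep{F48}, and \citet{PM19} obtained a regression model by inserting a weight that is linear in the covariate. \citet{LC24} allowed the weight to depend nonlinearly on the covariate and on an unknown parameter, which they estimate by profiling. We take their consistency result, Theorem 3.1, as their main theorem. It is accompanied by a representation in Hilbert spaces (Theorem 2.1) and by convergence rates (Theorem 3.2). We keep this numbering.

The closest consistency proofs restrict the size of the response space. \citet{PM19} treat linear weights in a totally bounded space. They use weak convergence of the objective process and, for uniformity, an equicontinuity argument that requires the sample objective to have a well-separated minimum. \citet{GMP23} simplified the uniformity argument, removed that requirement, and treated a profile estimator with local weights, for bounded responses and covariates. \citet{SDMP26} allow a separable space for linear weights, but assume that the estimator stays in a totally bounded set with high probability. For unweighted means, \citet{S22} and \citet{J24} obtain strong laws from compactness, or weak compactness, of bounded sets.

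Our goal is a proof that needs none of these devices. It rests on two observations:
\begin{enumerate}
\item[(1)] The covariate value and the parameter enter the objective only through one vector in $R^p$, and they enter affinely. Hence one random number controls the error of all the inner minimizations.
\item[(2)] Both the inner loss and the profile loss are continuous in the \emph{observation}, uniformly in the variable being optimized. Rounding the observation to finitely many values therefore gives a uniform law of large numbers for each.
\end{enumerate}

The ingredients are classical. The rounding argument is the usual proof of the strong law of \citet{M53}; see also \citet{R62}. The passage from uniform convergence to consistency is standard, as in \citet{J69} and \citet{GMP23}. Centering the loss and bounding the minimizers in advance are familiar from \citet{S22} and \citet{J24}, although our centering is different. Our contribution is to reduce the theorem to these steps.

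Two limitations should be stated at the outset. First, Lin and Chen place their conditions C1--C8 and their proofs in a supplement that was not available to us. Their text describes the conditions as existence, uniqueness and separation of minimizers, with reference to \citet{PM19}. We use conditions of this kind, but cannot certify a literal match. Second, under such conditions the printed rates in their Theorem 3.2 are false (Section 4). We prove rates with an additional term, and recover the printed ones under further hypotheses.

\subsection{Problem setup}

Let $(\Omega,d)$ be a metric space and let $(X,Y)$ take values in $R^p\times\Omega$, with $\mu=E[X]$ and $E|X|^2<\infty$. Here $|\cdot|$ is the Euclidean norm. For $u\in R^p$, put
\[
M(\omega,u)=E[\{1+u^T(X-\mu)\}d^2(Y,\omega)],\qquad
m(u)=\argmin_{\omega\in\Omega}M(\omega,u).
\]
Given a set $\B\subset R^q$ and a known function $f=(f_1,\dots,f_p)^T$ on $R^p\times\B$, the nonlinear Fr\'echet regression function is
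\[
m_\oplus(x,\beta)=m(f(x,\beta)).
\]
The target parameter $\beta_*$ minimizes $R(\beta)=E[d^2(Y,m_\oplus(X,\beta))]$ over $\B$.

\subsection{Article structure}

Section 2 gives two representations of the objective. Section 3 defines the estimators and states the asymptotic results. Section 4 contains the counterexamples, and Section 5 concludes. The regularity conditions and all proofs are in the Supplementary Materials appended to this paper. The main proof is in Section S.3.

\section{Representations of nonlinear Fr\'echet regression}

\subsection{A representation in a metric space}

Fix $o\in\Omega$ and write $\rho(\omega)=1+d(o,\omega)$. Since $d(a,c)\le\rho(a)\rho(c)$, the triangle inequality gives
\begin{equation}\label{lip}
|d^2(a,c)-d^2(b,c)|\le d(a,b)\{\rho(a)+\rho(b)\}\rho(c).
\end{equation}
Define
\[
\varphi(y,\omega)=\frac{d^2(y,\omega)-d^2(o,\omega)}{\rho(\omega)},\qquad
G(\omega)=E\left[\binom{1}{X-\mu}\varphi(Y,\omega)\right].
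\]
By (\ref{lip}), $|\varphi(y,\omega)|\le\rho^2(y)$, and $y\mapsto\varphi(y,\cdot)$ is continuous in the supremum norm $\|\cdot\|_\infty$. Thus $G$ is bounded when $E[(1+|X|)\rho^2(Y)]<\infty$. Because the weight has mean one,
\begin{equation}\label{aff}
M(\omega,u)=d^2(o,\omega)+\rho(\omega)\,(1,u^T)\,G(\omega).
\end{equation}
{\it The quadratic term in (\ref{aff}) does not depend on the distribution, and the other term grows at most linearly in $\omega$.} For this reason, negative weights and unbounded spaces need no separate treatment.

\subsection{A representation in a Hilbert space}

In a Hilbert space we subtract $\|Y\|^2$ from the loss. This leaves the minimizers of a finite $M$ unchanged, and makes second moments sufficient.

\begin{theorem}\label{T21}
Let $\Omega$ be a Hilbert space and $E\|Y\|^2<\infty$. There are unique $\beta^{(0)},\sigma^{(j)}\in\Omega$ with $E\langle Y,\omega\rangle=\langle\beta^{(0)},\omega\rangle$ and $E\langle(X^{(j)}-\mu^{(j)})Y,\omega\rangle=\langle\sigma^{(j)},\omega\rangle$ for all $\omega$, and
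\[
m(u)=z(u):=\beta^{(0)}+\sum_{j=1}^p\sigma^{(j)}u_j .
\]
If $\Omega$ is instead a closed convex subset of a Hilbert space, then $m(u)$ is the projection of $z(u)$ onto $\Omega$. In both cases, $M(\omega,u)-M(m(u),u)\ge d^2(\omega,m(u))$.
\end{theorem}

The choices $u_j=f_j(x,\beta)$ and $u_j=f_j(\beta^T(x-\mu))$ give the two formulas of Lin and Chen. The proof is the usual completion of the square, as for Theorem 5 of \citet{PM19}, and we claim no novelty for it.

\section{Estimations and asymptotic properties}

\subsection{The profile estimator and its consistency}

Let $P_n$ denote the average over i.i.d.\ observations $(X_i,Y_i)$, $i\le n$, and let $\wh\mu=P_nX$. Define $\wh M$ and $\wh G$ by replacing $(E,\mu)$ with $(P_n,\wh\mu)$. The sample weights also average to one, so (\ref{aff}) holds for $\wh M$ and $\wh G$. Let $\wh m(u)$ be any minimizer of $\wh M(\cdot,u)$, and set
\[
\wh m_\oplus(x,\beta)=\wh m(f(x,\beta)),\qquad
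\wh R(\beta)=P_n d^2(Y,\wh m_\oplus(X,\beta)),\qquad
\wh\beta\in\argmin_{\beta\in\B}\wh R(\beta).
\]

The conditions are listed in Section S.1. Condition A1 asks for separability of $\Omega$ and for the moments that make $M$ finite. Conditions A2 and A3 ask that the minimizers exist and that the population minima be well separated.

\begin{theorem}\label{T31}
Assume A1--A3.

(i) If $f$ is uniformly continuous on $R^p\times\B$ and $f(0,\wh\beta)=O_p(1)$, then for every fixed $x\in R^p$,
\begin{equation}\label{cons}
|\wh\beta-\beta_*|=o_p(1)\quad\mbox{and}\quad
d(\wh m_\oplus(x,\wh\beta),m_\oplus(x,\beta_*))=o_p(1).
\end{equation}

(ii) The same holds if $f$ is continuous, $|x|\le B$, $|X|\le B$ almost surely, and $\wh\beta$ is tight in $\B$.
\end{theorem}

Tightness means that, for each $\epsilon>0$, some compact subset of $\B$ contains $\wh\beta$ with probability at least $1-\epsilon$ for all large $n$.

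The two side conditions on $\wh\beta$ are not displayed in the original theorem. The first is automatic if $\B$ or $f$ is bounded. The second is automatic if the bounded set $\B$ in the original part (ii) is closed. Moreover, each is a consequence of (\ref{cons}), the second whenever $\B$ is locally compact, for instance open or closed. Thus any hypotheses that yield (\ref{cons}) already imply them. Example 1 shows that they do not follow from A1--A3.

\subsection{Convergence rates}

For a set $\X\subset R^p$, put
\[
\Delta_n=\sup_{x\in\X}|f(x,\wh\beta)-f(x,\beta_*)|.
\]
Condition A4 is the usual local entropy bound, and A5 is the usual growth bound with exponent $\gamma>1$.

\begin{theorem}\label{T32}
Assume the hypotheses of Theorem \ref{T31}, with $\X\subset\{|x|\le B\}$ in its case (ii). Suppose that A4 and A5 hold on $\X$ and that $f(\cdot,\beta_*)$ is bounded on $\X$. Then
\[
\sup_{x\in\X}d(\wh m_\oplus(x,\wh\beta),m_\oplus(x,\beta_*))
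=O_p\big((a_n+\Delta_n)^{1/(\gamma-1)}\big),
\]
where (i) $a_n=n^{-1/2}$ if $\X$ is a single point, and (ii) $a_n=(n^{-1}\log n)^{1/2}$ in general.
\end{theorem}

If $\Delta_n=O_p(a_n)$, part (i) is the printed pointwise rate $n^{-1/(2(\gamma-1))}$. Part (ii) then gives the printed uniform rate $n^{-1/(2(\alpha'-1))}$ for every $\alpha'>\gamma$. For linear weights, a uniform rate of this logarithmic form appears in \citet{SDMP26}.

The term $\Delta_n$ cannot be dropped (Example 2), and neither can the boundedness of $f(\cdot,\beta_*)$ (Example 3). The next result controls $\Delta_n$ by conditions on the model alone.

\begin{coro}\label{C31}
Assume A1--A3 and $E[|X|^2\rho^2(Y)]<\infty$. Let $\B$ be bounded, let $f$ be bounded and Lipschitz, and suppose that $R(\beta)-R(\beta_*)\ge C|\beta-\beta_*|^2$ for some $C>0$. Then $\sup_{x\in R^p}d(\wh m_\oplus(x,\wh\beta),m_\oplus(x,\beta_*))$ is

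(i) $O_p(n^{-1/2})$ if $\Omega$ is a Hilbert space;

(ii) $O_p(n^{-1/(2(\alpha'-1))})$ for some $\alpha'>\gamma$ if A4 and A5 hold with $U$ equal to the whole range of $f$.
\end{coro}

\section{Examples}

We take $\Omega=[-1,1]$. Up to scale, this is the space of $2\times2$ correlation matrices, one of the spaces for which Lin and Chen state that their conditions hold. Let $X$ be uniform on $[-1,1]^2$ and $Y=X^{(1)}/4+e$, where $e$ is uniform on $[-1/4,1/4]$ and independent of $X$. Write $\Pi$ for the projection onto $[-1,1]$ and $t(x)=3\Pi(x^{(1)})$.

Theorem \ref{T21}, applied to the population and to the sample, gives
\[
m(u)=\Pi(u_1/12),\qquad
\wh m(u)=\Pi(\bar Y+\wh\sigma^{(1)}u_1+\wh\sigma^{(2)}u_2).
\]
Almost surely, $\wh\sigma^{(1)}\to1/12$, $\wh\sigma^{(2)}\to0$, and $\wh\sigma^{(2)}\ne0$ for $n\ge2$. Both $M$ and $\wh M$ grow quadratically around their minimizers, uniformly in $u$. In each example the model is correctly specified with $\beta_*=0$, the function $f$ is uniformly continuous, and A1--A5 hold with $\X=R^2$ and $\gamma=2$.

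For large $n$, the function
\[
s\mapsto P_n\{Y-\Pi(\bar Y+\wh\sigma^{(1)}t(X)+s)\}^2
\]
has the unique minimizer $\wh s=-3\wh\sigma^{(1)}\wh\mu^{(1)}$. Indeed, the projection is inactive for $|s|\le1/2$, and no squared residual decreases as $|s|$ grows beyond $1/2$.

{\it Example 1 (the parameter can escape).} Let $\B=\{0\}\cup\{|\beta|\ge1\}$ and $f=(t(x)+\min(|\beta|,1),\ \beta)^T$. Then $R(\beta)=R(0)+1/144$ for $\beta\ne0$. For such $\beta$, the sample fit has shift $s=\wh\sigma^{(1)}+\wh\sigma^{(2)}\beta$. Hence $\wh\beta=(\wh s-\wh\sigma^{(1)})/\wh\sigma^{(2)}$ for large $n$, and $|\wh\beta|\to\infty$. Reparametrizing by $\arctan\beta$ gives an inconsistent estimator with $f$ continuous and a bounded parameter set that is not closed.

{\it Example 2 (uniform continuity gives no polynomial rate).} Let $\B=[-1/2,1/2]$ and $h(\beta)=1/\log(1/|\beta|)$, with $h(0)=0$. Put $w(x)=\min\{1,(|x^{(2)}|-1)_+\}$ and $f=(t(x)+\beta+w(x)h(\beta),\ 0)^T$. Since $w(X)=0$, we have $R(\beta)=R(0)+\beta^2/144$, and $\wh\beta=-3\wh\mu^{(1)}$ for large $n$. At $x=(0,2)^T$,
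\[
d(\wh m_\oplus(x,\wh\beta),m_\oplus(x,0))
=\wh\sigma^{(1)}h(\wh\beta)+O_p(n^{-1/2})=\frac{1+o_p(1)}{6\log n}.
\]

{\it Example 3 (no uniformity for unbounded $f$).} Let $\B=[-1/2,1/2]$ and $f=(t(x)+\beta,\ x^{(2)})^T$. At $x=(0,z)^T$ we have $m_\oplus(x,0)=0$, whereas $|\wh m_\oplus(x,\wh\beta)|=1$ for large $|z|$. The supremum of the error over $R^2$ is therefore at least one for every $n\ge2$.

\section{Conclusions and future works}

Consistency of the profile estimator follows from the identity (\ref{aff}) and two applications of one elementary law of large numbers. No compactness of the response space and no separation condition on a sample objective is needed.

The rates depend in addition on how fast $f(x,\wh\beta)$ converges. We have derived $\Delta_n=O_p(n^{-1/2})$ from conditions on the model only in Hilbert spaces. We leave the corresponding question for general metric spaces open. \citet{GMP23} describe a similar obstacle for single index models.

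\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

The letters $K$ and $K_r$ denote nonrandom constants that may change from line to line. The estimators are assumed measurable, and other probabilities are read as outer probabilities where necessary.

\subsection*{S.1\quad Regularity conditions}

\begin{enumerate}
\item[A1.] $\Omega$ is separable, $E|X|^2<\infty$ and $E[(1+|X|)\rho^2(Y)]<\infty$.
\item[A2.] The minimizer $m(u)$ exists for every value $u$ of $f$. Almost surely, for all large $n$, the corresponding $\wh m(u)$ and $\wh\beta$ exist. For all $r,\epsilon>0$ there is $\zeta>0$ such that
\[
M(\omega,u)-M(m(u),u)\ge\zeta
\]
whenever $u=f(x,\beta)$, $|x|\le r$, $|u|\le r$ and $d(\omega,m(u))>\epsilon$.
\item[A3.] For all $\epsilon>0$, $\inf\{R(\beta):\beta\in\B,\ |\beta-\beta_*|>\epsilon\}>R(\beta_*)$.
\end{enumerate}

For the rates, let $U=\{f(x,\beta_*):x\in\X\}$. Let $B_\delta(c)$ be the closed ball of radius $\delta$ about $c$, and $N(\epsilon,A)$ the smallest size of an $\epsilon$-net in $A$. There are constants $\eta,J,C>0$ and $\gamma>1$ such that:
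\begin{enumerate}
\item[A4.] $E[|X|^2\rho^2(Y)]<\infty$ and, for $0<\delta\le\eta$,
\[
\int_0^1\sup_{u\in U}\sqrt{1+\log N(\delta\epsilon,B_\delta(m(u)))}\,d\epsilon\le J.
\]
\item[A5.] $M(\omega,u)-M(m(u),u)\ge C\min\{d(\omega,m(u)),\eta\}^\gamma$ for $u\in U$ and $\omega\in\Omega$.
\end{enumerate}

Condition A2 corresponds to (U0) of \citet{PM19}, without uniqueness or separation for the sample objective. Condition A4 corresponds to their (U1) with a bounded entropy integral. Condition A5 combines their (U2) with separation on $U$. If $\Omega$ is totally bounded, then A1 and the moment in A4 reduce to $E|X|^2<\infty$.

\subsection*{S.2\quad Proof of Theorem \ref{T21}}

The functionals in the statement are bounded by the Cauchy--Schwarz inequality, so the Riesz theorem gives $\beta^{(0)}$ and $\sigma^{(j)}$. With $z=z(u)$,
\[
E[\{1+u^T(X-\mu)\}(\|Y-\omega\|^2-\|Y\|^2)]
=\|\omega\|^2-2\langle z,\omega\rangle=\|\omega-z\|^2-\|z\|^2 .
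\]
The minimizer is thus the projection $m$ of $z$. The last assertion follows from $\langle z-m,\omega-m\rangle\le0$ for $\omega\in\Omega$. \qed

\subsection*{S.3\quad Proof of Theorem \ref{T31}}

\begin{lemma}[Mourier]\label{L1}
Let $V$ be a random element of a separable metric space. For each point $v$, let $\psi(v)$ be a bounded real function on an arbitrary fixed set. If $\psi$ is continuous in $\|\cdot\|_\infty$ and $E\|\psi(V)\|_\infty<\infty$, then $\|(P_n-E)\psi(V)\|_\infty\to0$ almost surely.
\end{lemma}

\begin{proof}
The range of $\psi$ is separable. Given $\epsilon>0$, there are therefore a countable Borel partition $(A_k)$ and points $v_k\in A_k$ with $\|\psi-\psi(v_k)\|_\infty\le\epsilon$ on $A_k$. For large $N$, the function $\psi'=\sum_{k\le N}\psi(v_k)1_{A_k}$ satisfies $E\|\psi-\psi'\|_\infty\le2\epsilon$. Now
\[
\|(P_n-E)\psi\|_\infty\le\sum_{k\le N}\|\psi(v_k)\|_\infty|(P_n-E)1_{A_k}|+(P_n+E)\|\psi-\psi'\|_\infty .
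\]
By the scalar strong law, the right side has an almost sure limit of at most $4\epsilon$.
\end{proof}

{\it Step 1: the inner minimization.} Apply Lemma \ref{L1} to $\varphi(y,\cdot)$ and $x^{(j)}\varphi(y,\cdot)$. Together with $\wh\mu\to\mu$, this gives
\[
\epsilon_n:=\|\wh G-G\|_\infty\to0\quad\mbox{almost surely.}
\]
Take $n$ so large that $\epsilon_n\le1$. If $\omega$ is $m(u)$ or $\wh m(u)$, comparison with the point $o$ in (\ref{aff}) gives
\[
\rho^2(\omega)-2\rho(\omega)\le d^2(o,\omega)\le2\rho(\omega)(1+|u|)(\|G\|_\infty+1).
\]
Hence
\begin{equation}\label{size}
\rho(m(u))+\rho(\wh m(u))\le K(1+|u|).
\end{equation}
Let $|u|,|v|\le r$. By (\ref{aff}) and (\ref{size}), the functions $\wh M(\cdot,v)$ and $M(\cdot,u)$ differ by at most $K_r(\epsilon_n+|u-v|)$ at each of the two points $\wh m(v)$ and $m(u)$. Since $\wh M(\wh m(v),v)\le\wh M(m(u),v)$, we obtain
\begin{equation}\label{key}
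M(\wh m(v),u)-M(m(u),u)\le2K_r(\epsilon_n+|u-v|).
\end{equation}
The same argument gives (\ref{key}) with $m(v)$ and $0$ in place of $\wh m(v)$ and $\epsilon_n$.

{\it Step 2: the profile objective.} Let $x$ range over $\mathscr D=R^p$ in case (i), and over $\mathscr D=\{|x|\le B\}$ in case (ii). Fix $\epsilon>0$. The side condition provides a set $\B_0\subset\B$, containing $\beta_*$, with $\limsup_nP(\wh\beta\notin\B_0)\le\epsilon$. It is a sublevel set of $|f(0,\cdot)|$ in case (i), and a compact set in case (ii).

In both cases, $f(0,\cdot)$ is bounded on $\B_0$ and $f$ is uniformly continuous on $\mathscr D\times\B_0$. Subdividing the segment from $0$ to $x$ shows that $|f(x,\beta)|\le K(1+|x|)$ there. So the two forms of (\ref{key}), with A2, give
\begin{align}
\sup_{\beta\in\B_0}d(m_\oplus(x',\beta),m_\oplus(x,\beta))&\to0\quad\mbox{as }x'\to x,\label{c1}\\
\sup_{|x|\le r,\ \beta\in\B_0}d(\wh m_\oplus(x,\beta),m_\oplus(x,\beta))&\to0\quad\mbox{almost surely, for each }r.\label{c2}
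\end{align}

Put $\ell_\beta(x,y)=d^2(y,m_\oplus(x,\beta))$, and define $\wh\ell_\beta$ likewise from $\wh m_\oplus$. By (\ref{size}), for $\beta\in\B_0$ both lie between $0$ and the integrable function $H(x,y)=K\{|x|^2+\rho^2(y)\}$. For every $\lambda>0$,
\[
|\wh R(\beta)-R(\beta)|\le|(P_n-E)\ell_\beta|+\sup_{\{H\le\lambda\}}|\wh\ell_\beta-\ell_\beta|+P_n[H1_{\{H>\lambda\}}].
\]
By (\ref{lip}) and (\ref{c1}), $\ell_\beta$ is continuous in $(x,y)$ uniformly in $\beta\in\B_0$. So Lemma \ref{L1} shows that the first term tends to zero uniformly on $\B_0$. The second does too, by (\ref{lip}) and (\ref{c2}). The third tends to $E[H1_{\{H>\lambda\}}]$, which vanishes as $\lambda\to\infty$. Thus $\sup_{\B_0}|\wh R-R|\to0$ almost surely.

{\it Step 3: conclusion.} When $\wh\beta\in\B_0$, we have
\[
R(\wh\beta)-R(\beta_*)\le2\sup_{\B_0}|\wh R-R|.
\]
As $\epsilon$ was arbitrary, A3 gives $\wh\beta\to\beta_*$ in probability. The second assertion follows from A2 and (\ref{key}) with $u=f(x,\beta_*)$ and $v=f(x,\wh\beta)$. \qed

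\medskip
{\it Remark.} Step 1 uses only A1 and the existence of the minimizers. Taking $u=\Sigma^{-1}(x-\mu)$ and $v=\wh\Sigma^{-1}(x-\wh\mu)$, with $\Sigma$ and $\wh\Sigma$ the population and sample covariance matrices of $X$, it gives uniform consistency of linear Fr\'echet regression on bounded sets under population separation. In particular, the total boundedness assumption (G2) of \citet{SDMP26} is not needed for that conclusion.

\subsection*{S.4\quad Proofs of Theorem \ref{T32} and Corollary \ref{C31}}

The next lemma combines the chaining of \citet{D67} with the peeling in Lemma 4.1 of \citet{KP90}. Allowing several centers lets one argument cover both the pointwise and the uniform rate.

\begin{lemma}\label{L2}
Let $(T,d)$ be a separable metric space, and let $g_t(V)$, $t\in T$, be real random variables with $|g_s-g_t|\le L(V)d(s,t)$ and $EL^2<\infty$. Let $T_n\subset T$ be nonrandom finite sets with $1+\log|T_n|\le Kna_n^2$, where $a_n\to0$. Suppose that, for all $n$ and $0<\delta\le\eta$,
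\[
\int_0^1\max_{c\in T_n}\sqrt{1+\log N(\delta\epsilon,B_\delta(c))}\,d\epsilon\le J.
\]
Then, for all $\kappa>0$ and $\gamma>1$, uniformly in $c\in T_n$ and $t\in B_\eta(c)$,
\[
|(P_n-E)(g_t-g_c)|\le\kappa\,d^\gamma(t,c)+O_p(a_n^{\gamma/(\gamma-1)}).
\]
\end{lemma}

\begin{proof}
We use the standard bound for finitely many functions with $|h_j|\le bL$:
\[
E\max_{j\le N}|(P_n-E)h_j|\le2b\sqrt{2E[L^2]\log(2N)/n}.
\]
It follows from symmetrization \citep[Lemma 2.3.1]{VW96} and the bound on a maximum of sub-Gaussian variables \citep[Section 2.5]{BLM13}.

Let $S(\delta)$ be the supremum of $|(P_n-E)(g_t-g_c)|$ over $c\in T_n$ and $t\in B_\delta(c)$, and let $N_k=\max_cN(2^{-k}\delta,B_\delta(c))$. Put $t_0=c$, and let $t_k$ be a point nearest to $t$ in a minimal $2^{-k}\delta$-net of $B_\delta(c)$. Then $g_t-g_c=\sum_{k\ge1}(g_{t_k}-g_{t_{k-1}})$. The $k$th term is bounded by $3\cdot2^{-k}\delta L$ and ranges over at most $|T_n|N_k^2$ functions. Therefore
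\[
ES(\delta)\le K\delta n^{-1/2}\sum_{k\ge1}2^{-k}\sqrt{1+\log|T_n|+\log N_k}\le Ka_n\delta .
\]

Fix $\lambda>0$, and put $\delta_j=2^{-j}\eta$ and $r=\lambda a_n^{1/(\gamma-1)}$, so that $r\le\eta$ for large $n$. By Markov's inequality, $S(\delta_j)\le\kappa\delta_{j+1}^\gamma$ for all $j\ge0$ with $\delta_j\ge r$, except on an event of probability at most
\[
Ka_n\sum_{\delta_j\ge r}\delta_j^{1-\gamma}\le K\lambda^{1-\gamma}.
\]
Outside this event, choose $j$ with $\delta_{j+1}<\max\{d(t,c),r\}\le\delta_j$. It follows that $|(P_n-E)(g_t-g_c)|\le\kappa d^\gamma(t,c)+\kappa r^\gamma$. Since $\lambda$ can be arbitrarily large, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T32}]
Theorem \ref{T31} and the uniform continuity of $f$ on $\mathscr D\times\B_0$ give $\Delta_n=o_p(1)$. Let $U_n$ be a minimal $n^{-1/2}$-net in the bounded set $U$. It has one point in case (i), and $O(n^{p/2})$ points in case (ii). For $x\in\X$, choose $u\in U_n$ within $n^{-1/2}$ of $u'=f(x,\beta_*)$, and put
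\[
v=f(x,\wh\beta),\qquad c=m(u),\qquad \omega=\wh m(v),\qquad D=d(\omega,c).
\]
By (\ref{key}) and A5, with probability tending to one, $D\le\eta$ for all $x\in\X$.

By (\ref{size}), the balls $B_\eta(m(u))$, $u\in U$, lie in a fixed bounded set $T$. By (\ref{lip}), the coordinates of $g_t=\binom{1}{X-\mu}d^2(Y,t)$ are Lipschitz in $t\in T$, with $L=K(1+|X|)\rho(Y)$. Write
\[
Z(t):=\wh M(t,v)-M(t,u)
=(1,u^T)(P_n-E)g_t+P_n[\{(v-u)^T(X-\mu)-v^T(\wh\mu-\mu)\}d^2(Y,t)].
\]
The last term is Lipschitz on $T$ with constant $O_p(n^{-1/2}+\Delta_n)$, uniformly in $x$. Apply Lemma \ref{L2} to each coordinate of $g_t$, with $T_n=m(U_n)$ and $\kappa$ small. Condition A5 and the minimality of $\omega$ then give, uniformly in $x$,
\[
CD^\gamma\le Z(c)-Z(\omega)\le\tfrac12CD^\gamma+O_p(a_n^{\gamma/(\gamma-1)})+O_p(a_n+\Delta_n)D .
\]
Hence $\sup_xD=O_p((a_n+\Delta_n)^{1/(\gamma-1)})$.

It remains to compare $m(u)$ with $m(u')$. For $u,u'\in U$ sufficiently close, (\ref{key}) and A5 give $D':=d(m(u'),m(u))\le\eta$. The function $M(\cdot,u')-M(\cdot,u)$ is $K|u-u'|$-Lipschitz on $T$, so the same comparison gives $C(D')^\gamma\le K|u-u'|D'$. Thus
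\begin{equation}\label{holder}
d(m(u'),m(u))\le K|u-u'|^{1/(\gamma-1)},
\end{equation}
and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C31}]
Put $D=|\wh\beta-\beta_*|$ and $Q(\beta)=\wh R(\beta)-P_n\ell_\beta$. Then $\Delta_n\le KD$, and the minimality of $\wh\beta$ gives
\begin{equation}\label{beta}
CD^2\le|(P_n-E)(\ell_\beta-\ell_{\beta_*})|\Big|_{\beta=\wh\beta}+|Q(\wh\beta)-Q(\beta_*)|.
\end{equation}
We bound the first term by Lemma \ref{L2}, with $T=\B$, $T_n=\{\beta_*\}$ and $\eta$ at least the diameter of $T$. Its entropy condition holds for each metric $|\beta-\beta'|^\theta$, $0<\theta\le1$, because $\B\subset R^q$.

(i) The sample versions of $\beta^{(0)}$ and $\sigma^{(j)}$ have errors $O_p(n^{-1/2})$ by Chebyshev's inequality. By Theorem \ref{T21}, the function $\xi=\wh m_\oplus-m_\oplus$ therefore has supremum norm and Lipschitz constant $O_p(n^{-1/2})$. So
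\[
Q=P_n[\|\xi\|^2-2\langle\xi,Y-m_\oplus\rangle]
\]
has Lipschitz constant $O_p(n^{-1/2})$. Also $\ell_\beta$ is $K\rho(Y)$-Lipschitz in $\beta$. With exponent $2$ in Lemma \ref{L2}, (\ref{beta}) becomes
\[
CD^2\le\tfrac12CD^2+O_p(n^{-1})+O_p(n^{-1/2})D.
\]
Hence $D=O_p(n^{-1/2})$, and Theorem \ref{T21} gives the claim.

(ii) Apply the proof of Theorem \ref{T32} with $v=u'$ ranging over $U$. It gives
\[
\sup_{u\in U}d(\wh m(u),m(u))=O_p(n^{-b})\quad\mbox{for some }b>0,
\]
so $\sup_\B|Q|=O_p(n^{-b})$ by (\ref{lip}). Let $\theta=\min\{1,1/(\gamma-1)\}$. By (\ref{size}) and (\ref{holder}), $\ell_\beta$ is $K\rho(Y)$-Lipschitz for the metric $|\beta-\beta'|^\theta$. With exponent $2/\theta$ in Lemma \ref{L2}, (\ref{beta}) gives
\[
D^2=O_p(n^{-1/(2-\theta)}+n^{-b}).
\]
Theorem \ref{T32}(ii) now yields a polynomial rate, which is the claim for $\alpha'$ large enough.
\end{proof}

\end{document}
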